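\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Undetectable Maxwell's demons in bipartite systems:\\ a sum rule for heat and transfer entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary bipartite jump processes with finitely many states in which every jump of the subsystem $x$ has a reverse. We ask how much heat a Maxwell's demon $y$ can make $x$ draw from the bath if the statistics of $x$ must remain exactly unchanged. First we prove a sum rule: the heat dissipated by $x$ minus twice the transfer entropy from $y$ to $x$ is fixed by the time series of $x$ alone. Hence, in equilibrium a transfer entropy can be obtained without observing its source. Moreover, a finite entropy production equals twice the rate of mutual information plus one term for each marginal process. We then determine the heat rates compatible with a given series, allowing demons of any finite size. They form a half line, whose end point lies below the actual value by twice a conditional transfer entropy. This gap is zero for generic positive rates. It is twice the full transfer entropy if $y$ only shifts energy levels that enter forward and backward rates symmetrically. For such a system in equilibrium, twice the transfer entropy is the supremum of the power that an undetectable demon can draw from the bath. A four state system provides an explicit example.
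\end{abstract}

\section{Introduction}

In Maxwell's thought experiment \cite{leff} the demon gives itself away, since one half of the gas becomes hot and the other cold. Its modern descendants include small autonomous devices that run in a stationary state \cite{koski}, and their action can be far less conspicuous. Their energetics is governed by fluctuation relations with information terms \cite{sagawa,ito}, second laws for subsystems \cite{hbs,horowitz}, and bounds on the information needed for control \cite{sandberg,leighton}.

Hartich, Barato and Seifert \cite{hbs} described a working system $x$ and a demon $y$ as one bipartite Markov process. They showed that the heat $-\sigma_x$ that $x$ draws from the bath is bounded both by the heat $\sigma_y$ dissipated by the demon and by the transfer entropy \cite{schreiber} from $x$ to $y$. They found that these two bounds cannot be ordered, and that transfer entropy generally stays positive in equilibrium, where no work is extracted. In passing they remarked that $\sigma_x$ cannot be calculated from the time series of $x$. This remark raises a question. How far can $\sigma_x$ be moved if that series is held fixed? In particular, how much can a demon extract from a system that continues to look exactly like part of a given equilibrium system?

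Related work on thermodynamic inference, reviewed in \cite{review}, mostly provides lower bounds on the total entropy production. The hidden models compatible with given data have been explored for small networks \cite{ehrich} and, numerically, for a few prescribed jump statistics \cite{skinner}. It is also known that linear Langevin systems in and out of equilibrium can share a marginal process \cite{crisanti}. Closest to our question are the variance sum rule \cite{vsr}, which expresses the dissipation of a Langevin system through the variances of displacements and forces, and the heat estimator of du Buisson \textit{et al.}\ \cite{hunting}, which detects a demon from one coordinate by using a linear coupling and an equilibrium reference measurement. Exact relations between entropy production and information rates have been obtained in \cite{diana,spinney18}. They involve time reversed quantities of the joint process.

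Here we answer the question for finite bipartite systems whose $x$ jumps all have a reverse. We show that the relevant quantity is the transfer entropy $\T_{y\to x}$ from the demon to the working system, whose direction is opposite to the one in the known bound. The combination $\sigma_x-2\T_{y\to x}$ depends only on the series of $x$. Furthermore, we identify a part of the demon that this series always reveals. The transfer entropy due to the remaining part can be traded for heat, at $2k_BT$ per nat. We construct finite demons that reproduce the series exactly and come arbitrarily close to trading all of it.

Sec.~\ref{sec2} contains the definitions. The sum rule is derived in Sec.~\ref{sec3}, and the range of $\sigma_x$ is determined in Sec.~\ref{sec4}, with the longer proofs given in the appendices. Sec.~\ref{sec5} treats the four state system of \cite{hbs}, and Sec.~\ref{sec6} discusses the scope of the results.

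\section{Bipartite systems and their time series}
\label{sec2}

\subsection{Basic definitions}

We use the notation of \cite{hbs}. The Markov process $z(t)=(x(t),y(t))$ has states $(\alpha,i)$ with $\alpha\in\{1,\ldots,\Omega_x\}$ and $i\in\{1,\ldots,\Omega_y\}$. It jumps from $(\alpha,i)$ to $(\beta,i)$ with rate $w_i^{\alpha\beta}$ and to $(\alpha,j)$ with rate $w_{ij}^\alpha$. There are no other jumps. Some pairs $(\alpha,i)$ may be absent, in which case their probabilities and rates are set to zero.

Throughout, a \emph{system} is a finite, irreducible and stationary process of this kind in which $x$ takes at least two values and
\begin{equation}
w_i^{\alpha\beta}>0\quad\Longleftrightarrow\quad w_i^{\beta\alpha}>0 .
\label{rev}
\end{equation}
With the stationary distribution $P_i^\alpha$ and $k_BT=1$, the two subsystems dissipate heat at the rates
\begin{equation}
\sigma_x\equiv\sum_{i,\alpha}P_i^\alpha\sum_{\beta\ne\alpha}w_i^{\alpha\beta}\ln\frac{w_i^{\alpha\beta}}{w_i^{\beta\alpha}},
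\qquad
\sigma_y\equiv\sum_{i,\alpha}P_i^\alpha\sum_{j\ne i}w_{ij}^{\alpha}\ln\frac{w_{ij}^{\alpha}}{w_{ji}^{\alpha}} .
\label{heat}
\end{equation}
The entropy production is $\sigma\equiv\sigma_x+\sigma_y\ge0$. It is finite if the $y$ jumps also have reverses, which we assume whenever $\sigma_y$ or $\sigma$ appears in a formula. The subsystem $y$ acts as a demon if $\sigma_x<0$. In this case $-\sigma_x$ is the rate of extracted work, provided that the $x$ jumps do not change the internal energy on average \cite{hbs}.

\subsection{Transfer entropy}

Let $a(t)$ be a function of $z(t)$ that determines $x(t)$. An observer who knows the past of $a$ assigns to a jump of $x$ into $\beta$ the rate
\begin{equation}
\hat w_a^\beta\equiv\lim_{\tau\to0}\frac1\tau P[x(\tau)=\beta\,|\,a(t),\,t\le0]
=\big\langle w_{y(0)}^{x(0)\beta}\,\big|\,a(t),\,t\le0\big\rangle .
\end{equation}
We define
\begin{equation}
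F[a]\equiv\Big\langle\sum_{\beta\ne x(0)}\hat w_a^\beta\ln\hat w_a^\beta\Big\rangle,
\qquad\text{so that}\qquad
F[z]=\sum_{i,\alpha}P_i^\alpha\sum_{\beta\ne\alpha}w_i^{\alpha\beta}\ln w_i^{\alpha\beta}.
\label{F}
\end{equation}
The number $F[a]$ depends only on the law of the process $a$. By Jensen's inequality it cannot decrease when the observer is given more information. The transfer entropy in continuous time is \cite{hbs,spinney17}
\begin{equation}
\T_{y\to x}=F[z]-F[x]\ge0 .
\label{TE}
\end{equation}
Exchanging $x$ and $y$ gives $\T_{x\to y}$. From \cite{hbs} we recall that $-\sigma_x\le\T_{x\to y}$ and that the rate of mutual information is $\mathcal I=\T_{x\to y}+\T_{y\to x}$.

\subsection{Equivalent systems}

Let $\mathbf P^\alpha$ be the row vector with entries $P_i^\alpha$, let $\one$ be the column vector of ones, and let $W^{\alpha\beta}\equiv\mathrm{diag}(w_i^{\alpha\beta})$. The matrix $K^\alpha$ has the off-diagonal entries $w_{ij}^\alpha$, and its diagonal is fixed by
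\begin{equation}
K^\alpha\one=-\sum_{\beta\ne\alpha}W^{\alpha\beta}\one .
\label{rowsum}
\end{equation}
A trajectory of $x$ that visits $\alpha_0,\ldots,\alpha_n$ with waiting times $\tau_0,\ldots,\tau_n$ has the probability density
\begin{equation}
\mathbf P^{\alpha_0}e^{\tau_0K^{\alpha_0}}W^{\alpha_0\alpha_1}e^{\tau_1K^{\alpha_1}}\cdots W^{\alpha_{n-1}\alpha_n}e^{\tau_nK^{\alpha_n}}\one .
\label{density}
\end{equation}
As in the theory of aggregated Markov models \cite{kienker}, we call two systems \emph{equivalent} if their processes $x(t)$ have the same law. Their subsystems $y$ may have different sizes. No passive observation of $x$, however long and precise, distinguishes them. Since (\ref{density}) is continuous in the waiting times, it agrees for equivalent systems even when some $\tau_k$ are zero. Primes will denote quantities of an equivalent system.

\section{Sum rule for heat and transfer entropy}
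\label{sec3}

\subsection{Derivation}

The time symmetric, or frenetic \cite{maes}, part of the $x$ rates is the product
\begin{equation}
\kappa_i^{\alpha\beta}\equiv w_i^{\alpha\beta}w_i^{\beta\alpha}.
\end{equation}
Writing $\ln(w_i^{\alpha\beta}/w_i^{\beta\alpha})=2\ln w_i^{\alpha\beta}-\ln\kappa_i^{\alpha\beta}$ in (\ref{heat}) gives
\begin{equation}
\sigma_x=2F[z]-L_x,\qquad
L_x\equiv\sum_{i,\alpha}P_i^\alpha\sum_{\beta\ne\alpha}w_i^{\alpha\beta}\ln\kappa_i^{\alpha\beta}.
\label{split}
\end{equation}

Although $L_x$ is defined through hidden states, it can be read off from the series of $x$. Short waiting times are known to carry information on hidden parts of a network \cite{meer}. In a bipartite system they are especially informative, because $y$ stays frozen during a rapid burst of $x$ jumps. Consider $2k+1$ alternating jumps $\alpha\to\beta\to\alpha\to\cdots\to\beta$. With all waiting times set to zero, the density (\ref{density}) becomes
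\begin{equation}
\mu_k^{\alpha\beta}=\sum_iP_i^\alpha w_i^{\alpha\beta}\big(\kappa_i^{\alpha\beta}\big)^k,\qquad k=0,1,2,\ldots
\label{moments}
\end{equation}
These are the moments of the measure $\nu^{\alpha\beta}$ that puts the weight $P_i^\alpha w_i^{\alpha\beta}$ at the point $\kappa_i^{\alpha\beta}$. By (\ref{rev}) this measure is supported on finitely many positive numbers. Two finitely supported measures with the same moments coincide, by polynomial interpolation on the union of their supports. Hence $\nu^{\alpha\beta}$, $L_x$ and
\begin{equation}
\Phi_x\equiv2F[x]-L_x=2F[x]-\sum_{\alpha\ne\beta}\int\ln\kappa\;d\nu^{\alpha\beta}(\kappa)
\label{Phi}
\end{equation}
are determined by the law of $x$. Combining (\ref{TE}), (\ref{split}) and (\ref{Phi}) proves our first main result.

\medskip
\noindent\textbf{Result 1.} \emph{Every system, as defined in Sec.~\ref{sec2}, obeys
\begin{equation}
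\sigma_x=2\T_{y\to x}+\Phi_x ,
\label{sumrule}
\end{equation}
where $\Phi_x$ depends only on the law of the process $x(t)$.}

\subsection{Consequences}

If $\sigma$ is finite, we can exchange $x$ and $y$ to obtain
\begin{equation}
\sigma_y=2\T_{x\to y}+\Phi_y,\qquad\qquad\sigma=2\,\mathcal I+\Phi_x+\Phi_y .
\label{total}
\end{equation}
The two rates that could not be ordered in \cite{hbs} are thus tied by an equality, whose only other term belongs to the series of the demon. Likewise, the entropy production does not bound the rate of mutual information \cite{barato}, but it determines this rate once both marginal processes are given.

In equilibrium all currents vanish, so that $\sigma_x=\sigma_y=0$ and
\begin{equation}
\T_{y\to x}=-\Phi_x/2,\qquad\qquad\mathcal I=-(\Phi_x+\Phi_y)/2 .
\label{equilibrium}
\end{equation}
The transfer entropy from $y$ is then determined without any observation of $y$. The rate of mutual information is determined by two recordings that need not be simultaneous.

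Next, suppose that $x(t)$ is by itself a Markov process. The system is then equivalent to one with $\Omega_y=1$. Applying (\ref{sumrule}) to the latter shows that $\Phi_x$ is the ordinary entropy production of the Markov process $x$. Therefore,
\begin{equation}
\sigma_x\ge2\T_{y\to x}\ge0\qquad\text{if $x$ is Markovian},
\label{markov}
\end{equation}
with equality in the first step precisely if $x$ obeys detailed balance. A working demon always leaves memory in the series of $x$. If instead $y$ is Markovian, then $\sigma_y\ge2\T_{x\to y}\ge-2\sigma_x$, so that a Markovian demon has an efficiency $-\sigma_x/\sigma_y$ of at most $1/2$. The same number was found earlier for sensors whose state is a sufficient statistic \cite{capacity,matsumoto}.

Finally, the sum rule yields a bound that needs only the first two moments (\ref{moments}). With $P^\alpha\equiv\sum_iP_i^\alpha$, Jensen's inequality gives $F[x]\ge\sum_{\alpha\ne\beta}\mu_0^{\alpha\beta}\ln(\mu_0^{\alpha\beta}/P^\alpha)$ and $L_x\le\sum_{\alpha\ne\beta}\mu_0^{\alpha\beta}\ln(\mu_1^{\alpha\beta}/\mu_0^{\alpha\beta})$. It follows that
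\begin{equation}
-\sigma_x\le-\Phi_x\le\sum_{\alpha\ne\beta}\mu_0^{\alpha\beta}\ln\frac{\mu_1^{\alpha\beta}(P^\alpha)^2}{(\mu_0^{\alpha\beta})^3}.
\label{threejump}
\end{equation}

\section{Heat compatible with a given time series}
\label{sec4}

By (\ref{sumrule}), a demon can gain heat at a fixed series only by lowering $\T_{y\to x}$. We now determine how far this is possible.

\subsection{The visible part of the demon}

Let $X_i$ be the set of $\alpha$ for which $(\alpha,i)$ is a state. From now on we take each $X_i$ to be connected by the jumps with $w_i^{\alpha\beta}>0$. This is no restriction, since each connected piece can be given its own label $i$ without changing $x(t)$, $\sigma_x$, $\sigma_y$ or $\T_{y\to x}$.

We say that $i$ and $j$ belong to the same \emph{class} if $X_i=X_j$ and there are numbers $g^\alpha>0$ with $w_i^{\alpha\beta}=w_j^{\alpha\beta}g^\beta/g^\alpha$ for all $\alpha\ne\beta$ in $X_i$. This definition refers only to the $x$ rates, so it also applies when $i$ and $j$ come from different systems. For a class $c$ with common set $X_c$ we choose reference rates $v_c^{\alpha\beta}$ and write
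\begin{equation}
w_i^{\alpha\beta}=v_c^{\alpha\beta}\,\frac{g_i^\beta}{g_i^\alpha}=v_c^{\alpha\beta}\,e^{(E_i^\alpha-E_i^\beta)/2},\qquad i\in c ,
\label{class}
\end{equation}
where $E_i^\alpha\equiv-2\ln g_i^\alpha$. Within a class, $y$ only shifts the energy levels of $x$, and each shift is shared equally between forward and backward rates.

Let $c(t)$ be the class of $y(t)$, and let $\xi(t)\equiv(x(t),c(t))$. In Appendix~\ref{appA} we show that bursts of jumps along closed walks reveal the class, in the sense that
\begin{equation}
\text{the process $\xi(t)$ has the same law in all equivalent systems.}
\label{visible}
\end{equation}
The transfer entropy that remains for an observer who also knows the past of $c$ is
\begin{equation}
\T_{y\to x|c}\equiv F[z]-F[\xi],\qquad\qquad0\le\T_{y\to x|c}\le\T_{y\to x}.
\end{equation}

\subsection{Range of the heat}

Our second main result is the following.

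\medskip
\noindent\textbf{Result 2.} \emph{For any system, as defined in Sec.~\ref{sec2}, let
\begin{equation}
\sigma_x^*\equiv\sigma_x-2\T_{y\to x|c}.
\label{star}
\end{equation}
Every equivalent system has $\sigma_x'\ge\sigma_x^*$. Conversely, every number larger than $\sigma_x^*$ is the heat $\sigma_x'$ of some equivalent system. If the given system has $w_{ij}^\alpha>0$ for all pairs of distinct states $(\alpha,i)$ and $(\alpha,j)$, this equivalent system can be chosen with finite entropy production.}

\medskip
The lower bound follows from what we have collected. By (\ref{split}), $\sigma_x^*=2F[\xi]-L_x$. By (\ref{visible}), this number is the same for all equivalent systems. Hence
\begin{equation}
\sigma_x'=\sigma_x^*+2\T'_{y\to x|c}\ge\sigma_x^* .
\label{lower}
\end{equation}

For the converse, (\ref{lower}) tells us what to build. The rates that the new demon imposes on $x$ should be almost predictable from the past of $\xi$. The natural candidate stores the conditional distribution of the old demon given this past and applies the predicted rates $\hat w_\xi^\beta$. However, such a filter in general needs infinitely many states, and it is updated at each jump of $x$, which a bipartite system forbids.

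The form (\ref{class}) removes the second obstacle. Within a class, a jump $\alpha\to\beta$ turns a distribution proportional to $m_ig_i^\alpha$ into one proportional to $m_ig_i^\beta$. A demon that stores the vector $m$ therefore does not have to move when $x$ jumps. To remove the first obstacle we represent $m$ by a population of $N$ copies of the old demon. In Appendix~\ref{appB} we prove that the resulting system is exactly equivalent to the given one for every $N$, and that
\begin{equation}
\lim_{N\to\infty}\sigma_x'=\sigma_x^* .
\label{limit}
\end{equation}
In Appendix~\ref{appC} we show that the heat of any system can be raised by any prescribed amount without changing the law of $x$. Applying this to the systems in (\ref{limit}) gives all values above $\sigma_x^*$. Under the stated positivity condition both constructions have finite entropy production, which completes the proof.

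\subsection{Undetectable demons}

Two opposite cases are of particular interest. First, suppose that the products $\kappa_i^{\alpha\beta}$ on some link $\alpha\beta$ are different for all $i$, as they are for generic positive rates. Then each class consists of a single $i$, so that $\xi=z$ and $\sigma_x^*=\sigma_x$. No other demon can extract more with the same series. The actual heat can then be recovered from the series after all, as the smallest value compatible with it.

Second, suppose that there is only one class. This is the common model in which the coupling energy enters the rates as in (\ref{class}), with prefactors independent of $y$. Then $\xi$ carries no more information than $x$, so that $\sigma_x^*=\Phi_x$, and the first inequality in (\ref{threejump}) is the best bound that the series allows. If such a system is in equilibrium, we obtain
\begin{equation}
\sup_{\text{equivalent systems}}(-\sigma_x')=2\T_{y\to x}.
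\label{meaning}
\end{equation}
The equilibrium transfer entropy thus has a thermodynamic meaning. It is half of the power that can be drawn from the bath by replacing $y$ with a demon that no observer of $x$ can notice. For an equilibrium system with several classes the same holds with $\T_{y\to x|c}$. The second law is respected, since the demon itself dissipates $\sigma_y'\ge-\sigma_x'$.

In all cases the range is unbounded from above. Without further knowledge, the series of $x$ can therefore exclude a demon, which happens precisely if $\sigma_x^*\ge0$, but it can never prove that one is present. For jump processes, additional input of the kind used in \cite{hunting} is indispensable.

\section{Four state system}
\label{sec5}

In the four state system of \cite{hbs}, both $x$ and $y$ take two values. The variable $x$ flips with rate $k_x\equiv\gamma_xq_x$ if $x\ne y$ and with rate $l_x\equiv\gamma_x(1-q_x)$ if $x=y$. The rates $k_y$ and $l_y$ of $y$ are defined in the same way. The product $\kappa=k_xl_x$ does not depend on $y$, so there is a single class. With $\Gamma\equiv k_x+l_x+k_y+l_y$, the stationary probability of $x=y$ is $(k_x+k_y)/\Gamma$. The extracted work and the mean flip rate of $x$ are
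\begin{equation}
-\sigma_x=\frac{k_xl_y-l_xk_y}{\Gamma}\ln\frac{l_x}{k_x},\qquad\qquad
\overline w=\frac{2\kappa+k_xl_y+l_xk_y}{\Gamma}.
\label{four}
\end{equation}

The law of $x$ depends only on $\kappa$, $\Gamma$ and $\overline w$. To see this, we write (\ref{density}) in the basis $(x\ne y,\;x=y)$, in which the matrices do not depend on $\alpha$,
\begin{equation}
W=\begin{pmatrix}0&k_x\\ l_x&0\end{pmatrix},\qquad
K=\begin{pmatrix}-k_x-k_y&k_y\\ l_y&-l_x-l_y\end{pmatrix}.
\end{equation}
The vector $u\equiv W\one$ satisfies
\begin{equation}
Wu=\kappa\one,\qquad K\one=-u,\qquad(K+W)u=\Gamma(\overline w\one-u).
\label{closed}
\end{equation}
Together with $\mathbf P^\alpha\one=1/2$ and $\mathbf P^\alpha u=\overline w/2$, these relations fix every density (\ref{density}).

Now consider the two sets of rates
\begin{equation}
(k_x,l_x,k_y,l_y)=(2,18,4,36)\qquad\text{and}\qquad(k_x',l_x',k_y',l_y')=(3,12,1,44).
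\end{equation}
Both have $\kappa=36$, $\Gamma=60$ and $\overline w=18/5$, so they are equivalent. The first obeys detailed balance. The second is a demon that extracts work at the rate $-\sigma_x'=4\ln2\simeq2.77$. By (\ref{threejump}), no demon of any size can extract more than $\overline w\ln(\kappa/\overline w^2)\simeq3.68$ with this series. From (\ref{meaning}), the transfer entropy of the equilibrium system then satisfies $1.38<\T_{y\to x}<1.84$. The lower bound of \cite{hbs} vanishes here, as it does for every equilibrium system.

The same model illustrates (\ref{total}). Take $k_x=l_x=k$, $k_y=k/r$ and $l_y=kr$ with $r>0$. Then $x$ is an autonomous Markov process with flip rate $k$. For the series of $y$, the analogues of (\ref{four}) and (\ref{closed}) hold with $\kappa=k^2$ and $\overline w=k$. Both $W$ and $K$ then map $u-k\one$ to a multiple of itself, and this vector has zero stationary mean. It drops out of the densities, so that $y$ is also a Markov process with flip rate $k$. Hence $\Phi_x=\Phi_y=0$ and
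\begin{equation}
\mathcal I=\T_{x\to y}=\frac\sigma2=k\,\frac{r-1}{r+1}\ln r .
\end{equation}
As $r$ varies, both marginal processes stay the same while the entropy production takes every nonnegative value.

\section{Conclusion}
\label{sec6}

For finite bipartite systems whose $x$ jumps have reverses, the time series of $x$ confines the pair $(\T_{y\to x},\sigma_x)$ to a half line. Its slope is $2$ by the sum rule (\ref{sumrule}), and its end point is given by (\ref{star}). Transfer entropy, which entered the thermodynamics of these systems as a bound, thereby appears in an equality. Its nonzero value in equilibrium is fixed by the series of the receiving subsystem. For couplings with a single class it measures the work available to an undetectable demon.

These statements concern the exact law of $x$, including bursts that are faster than the demon. They do not carry over to a fixed finite time resolution. For example, in the four state system with $q_y<q_x<1/2$ and $\gamma_y\to\infty$, the series of $x$ approaches a Markov process while the extracted work stays positive. The memory required by (\ref{markov}) then moves to ever shorter times.

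Two questions remain open. We have not decided in general when a finite demon attains the end point $\sigma_x^*$. Moreover, we have not optimized the cost $\sigma_y'$ of our demons, so the best efficiency of an undetectable demon at a given power is not known.

\appendix

\section{Proof of relation (\ref{visible})}
\label{appA}

For a walk $p=(\alpha_0,\ldots,\alpha_n)$, let $w_i(p)$ be the product of the rates $w_i^{\alpha_{k-1}\alpha_k}$, let $W(p)\equiv\mathrm{diag}(w_i(p))$, and let $\bar p$ be the reversed walk. Fix $\alpha\in X_i\cap X_j$. We first show that $i$ and $j$ are in the same class if and only if $w_i(p)=w_j(p)$ for all closed walks $p$ starting at $\alpha$.

If they are in the same class, the factors $g$ cancel along a closed walk. Conversely, suppose that the weights of closed walks agree, and let $p$ be any walk starting at $\alpha$. By (\ref{rev}), $w_i(p)>0$ is equivalent to $w_i(p\bar p)>0$, and hence to $w_j(p)>0$. Thus $i$ and $j$ allow the same walks, and $X_i=X_j$ by connectedness. If $p$ and $p'$ are allowed walks from $\alpha$ to $\beta$, then $w_i(p)w_i(\bar p')=w_j(p)w_j(\bar p')$. The ratio $g^\beta\equiv w_i(p)/w_j(p)$ is therefore independent of the choice of $p$. Extending $p$ by one jump gives $w_i^{\beta\beta'}=w_j^{\beta\beta'}g^{\beta'}/g^\beta$, as required.

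Now take two equivalent systems. Let $C_\alpha$ be the finite set of classes that occur together with $x=\alpha$ in at least one of them. For $c\ne c'$ in $C_\alpha$, choose a closed walk $p_{cc'}$ starting at $\alpha$ whose weights $w_c(p_{cc'})$ and $w_{c'}(p_{cc'})$ differ. Let $\Pi_c$ be the diagonal projector onto the labels $i\in c$. On vectors supported on the labels with $\alpha\in X_i$ we have, in both systems,
\begin{equation}
\Pi_c=\prod_{c'\in C_\alpha\setminus\{c\}}\frac{W(p_{cc'})-w_{c'}(p_{cc'})}{w_c(p_{cc'})-w_{c'}(p_{cc'})}.
\label{projector}
\end{equation}

The joint density of a trajectory of $x$ and of the values of $c$ at finitely many given times is obtained by inserting projectors $\Pi_c$ into (\ref{density}) at these times. Expanding (\ref{projector}) turns it into a linear combination of expressions in which matrices $W(p)$ of closed walks are inserted instead. Each of these is itself of the form (\ref{density}), with some waiting times equal to zero. Both the coefficients and the expressions agree in the two systems. This proves (\ref{visible}).

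\section{Construction of the demons and proof of relation (\ref{limit})}
\label{appB}

The construction combines an intertwining of Markov generators \cite{rogers} with a population dynamics of Moran type, as used to approximate filters \cite{delmoral}. Demons based on a filter were considered for linear systems in \cite{sandberg}.

\subsection{Transition rates}

Fix an integer $N\ge1$. A state $m$ of the new demon is a probability row vector on the labels $i$ whose entries are multiples of $1/N$ and whose support lies in one class $c$. We then write $m\in c$. The pair $(\alpha,m)$ is a state if $\alpha\in X_c$. Let $G^\alpha\equiv\mathrm{diag}(g_i^\alpha)$, with $g_i^\alpha=1$ for absent pairs. We define
\begin{equation}
g_m^\alpha\equiv mG^\alpha\one,\qquad b_m^\alpha\equiv\frac{mG^\alpha}{g_m^\alpha},\qquad
w_m^{\alpha\beta}\equiv v_c^{\alpha\beta}\,\frac{g_m^\beta}{g_m^\alpha}.
\end{equation}
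The $w_m^{\alpha\beta}$ are the new $x$ rates. They satisfy (\ref{rev}) and belong to the class $c$. By (\ref{class}), the probability vectors $b_m^\alpha$ obey
\begin{equation}
w_m^{\alpha\beta}\,b_m^\beta=b_m^\alpha W^{\alpha\beta}.
\label{I1}
\end{equation}

To define the jumps of $m\in c$ we fix $\alpha$ and omit it from the notation. The matrix $A\equiv GKG^{-1}$ has nonnegative off-diagonal entries. For $i\in c$ put $s_i\equiv\sum_{j\in c}A_{ij}$, and choose a constant $R$ such that all $R+s_i$ are nonnegative. Let $e_i$ denote the unit row vectors. We introduce auxiliary rates $a_{mm'}$ of two types.

Within the class, for $i\ne j$ in $c$ and $m'=m+(e_j-e_i)/N$, we set
\begin{equation}
a_{mm'}\equiv Nm_i\big[A_{ij}+(R+s_j)m_j\big].
\end{equation}
For $k\in c$, the first term contributes $(mA)_k-m_ks_k$ to the component $k$ of $\sum_{m'\in c}a_{mm'}(m'-m)$. The second contributes $m_ks_k-m_k\sum_jm_js_j$. Hence
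\begin{equation}
\sum_{m'\in c}a_{mm'}(m'-m)=mA\Pi_c-\Big(\sum_jm_js_j\Big)m .
\label{drift}
\end{equation}

For a class $c'\ne c$ with $mA\Pi_{c'}\one>0$, let $\bar m\equiv mA\Pi_{c'}/(mA\Pi_{c'}\one)$. For $m'\in c'$ we define $a_{mm'}$ as $mA\Pi_{c'}\one$ times the probability that $N$ independent draws from $\bar m$ have the empirical distribution $m'$. All other $a_{mm'}$ are zero. Thus $\sum_{m'\in c'}a_{mm'}m'=mA\Pi_{c'}$.

The new demon has the rates
\begin{equation}
w_{mm'}\equiv a_{mm'}\,g_{m'}/g_m .
\end{equation}
If all $y$ rates of the given system are positive, then every move $m\to m+(e_j-e_i)/N$ with $m_i>0$ has a positive rate, and so has every move to a state $(\alpha,m')$ of another class. In this case every jump has a reverse.

\subsection{Equivalence}

We have $w_{mm'}b_{m'}=a_{mm'}m'G/g_m$ and $mAG/g_m=b_mK$. For $m\in c$ it follows that
\begin{align}
\sum_{m'\in c'}w_{mm'}b_{m'}&=b_mK\Pi_{c'}\qquad(c'\ne c),\label{I2}\\
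\sum_{m'\in c}w_{mm'}(b_{m'}-b_m)&=V(b_m),\qquad V(b)\equiv bK\Pi_c-(bK\Pi_c\one)\,b .\label{I3}
\end{align}
Indeed, by (\ref{drift}) the left side of (\ref{I3}) is $b_mK\Pi_c$ plus a multiple of $b_m$. This multiple is fixed because the entries of the left side sum to zero.

By (\ref{I1}), (\ref{I2}) and (\ref{rowsum}), the total rate of $x$ jumps and class changes out of $(\alpha,m)$ is $-b_mK\Pi_c\one$. The matrix $K'$ of the new system therefore satisfies
\begin{equation}
\sum_{m'}K'_{mm'}b_{m'}=V(b_m)+(b_mK\Pi_c\one)\,b_m+\sum_{c'\ne c}b_mK\Pi_{c'}=b_mK .
\end{equation}
In terms of the matrix $B^\alpha$ with rows $b_m^\alpha$, we have thus found
\begin{equation}
K'^\alpha B^\alpha=B^\alpha K^\alpha,\qquad W'^{\alpha\beta}B^\beta=B^\alpha W^{\alpha\beta},\qquad
\Pi_c'B^\alpha=B^\alpha\Pi_c,\qquad B^\alpha\one=\one .
\label{intertwine}
\end{equation}
These relations allow us to move $B$ from right to left through (\ref{density}), also when projectors are inserted. Hence the process $\xi$ of the new system, started in $(\alpha,m)$, has the same law as that of the old system started with $x=\alpha$ and $y$ distributed according to $b_m^\alpha$.

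If the new process is reducible, we restrict it to a closed communicating set. Let $\mathbf P'^\alpha$ be its stationary distribution. By (\ref{intertwine}), $\mathbf P'^\alpha B^\alpha$ is a stationary distribution of the old system, so it equals $\mathbf P^\alpha$. The two systems are therefore equivalent for every $N$.

\subsection{The limit of large $N$}

Define the continuous function
\begin{equation}
\phi(\alpha,b)\equiv\sum_{\beta\ne\alpha}(bW^{\alpha\beta}\one)\ln(bW^{\alpha\beta}\one),
\end{equation}
which is convex in the probability vector $b$. In the stationary new system let $b(t)\equiv b_{m(t)}^{x(t)}$. By (\ref{I1}), $F[z']=\langle\phi(x(t),b(t))\rangle$ for all $t$. In view of (\ref{split}) and (\ref{lower}), relation (\ref{limit}) follows once we show that
\begin{equation}
\limsup_{N\to\infty}F[z']\le F[\xi].
\label{goal}
\end{equation}

First, we compare $b(t)$ with an exact filter $\pi(t)$. To each jump of $\xi$ we assign a nonnegative matrix $M$, namely $W^{\alpha\beta}$ for a jump of $x$ and $\Pi_cK^\alpha\Pi_{c'}$ for a change of class. Let $\pi(0)=b(0)$, let $\dot\pi=V(\pi)$ between the jumps of $\xi$, and let $\pi\to\Psi_M(\pi)\equiv\pi M/(\pi M\one)$ at these jumps. If the denominator vanishes, we take for $\Psi_M(\pi)$ any probability vector on the class after the jump. These are Bayes' rules for the old system started from $b(0)$.

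Let $f\equiv(|b-\pi|^2+1/N)^{1/2}$, with the Euclidean norm. As a function of $b-\pi$, its gradient is bounded by $1$ and its Hessian by $\sqrt N$. We estimate the generator of the Markov process $(x,m,\pi)$ applied to $f$. The letter $C$ denotes constants independent of $N$.

The moves within a class have total rate at most $CN$, and each changes $b$ by at most $C/N$. By (\ref{I3}) and Taylor's formula, these moves and the flow of $\pi$ together contribute at most
\begin{equation}
|V(b)-V(\pi)|+C/\sqrt N\le Cf .
\end{equation}
A jump of $\xi$ with matrix $M$ has the rate $bM\one$. For a jump of $x$, the new value of $b$ is exactly $\Psi_M(b)$, by (\ref{I1}). For a change of class, $\Psi_M(b)=b_{\bar m}$. The law of $m'$ has a density of at most $\max g/\min g$ with respect to the sampling law, and $m\mapsto b_m$ is Lipschitz. The mean distance between $b_{m'}$ and $\Psi_M(b)$ is therefore at most $C/\sqrt N$. Moreover,
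\begin{equation}
(bM\one)\big[\Psi_M(b)-\Psi_M(\pi)\big]=(b-\pi)M-\big[(b-\pi)M\one\big]\Psi_M(\pi).
\end{equation}
Thus the jumps of $\xi$ contribute at most $C|b-\pi|+C/\sqrt N\le Cf$. Altogether $d\langle f\rangle/dt\le C\langle f\rangle$, which gives
\begin{equation}
\langle|b(t)-\pi(t)|\rangle\le e^{Ct}/\sqrt N .
\end{equation}
Since $\phi$ is bounded and uniformly continuous, for every fixed $T$ we obtain
\begin{equation}
\lim_{N\to\infty}\Big(F[z']-\frac1T\int_0^T\langle\phi(x(t),\pi(t))\rangle\,dt\Big)=0 .
\label{track}
\end{equation}

Second, we bound the advantage that the filter has from its initial condition, adapting the bounds of Birch \cite{birch} on hidden Markov entropies. In the stationary old system, let $\pi^-(t)$ be the distribution of $y(t)$ given $\xi$ on $[0,t]$. Let $\pi^+(t)$ be its distribution given $y(0)$ in addition. Put $F^\pm(t)\equiv\langle\phi(x(t),\pi^\pm(t))\rangle$. Jensen's inequality gives $F^-(t)\le F[\xi]$.

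The stationary old system can be prepared by drawing $(x(0),m(0))$ from $\mathbf P'$ and then $y(0)$ from $b(0)$. By (\ref{intertwine}), the pair $(x(t),\pi(t))$ has the same law in this preparation as in the new system. Here $\pi(t)$ is the conditional average of $\pi^+(t)$ given $m(0)$ and $\xi$ on $[0,t]$. Therefore
\begin{equation}
\langle\phi(x(t),\pi(t))\rangle\le F^+(t).
\label{jensen}
\end{equation}

Let $\lambda_M^\pm\equiv\pi^\pm M\one$ be the jump rates of $\xi$ predicted by the two filters. By the likelihood formula for jump processes \cite{bremaud}, the mutual information between $y(0)$ and the trajectory of $\xi$ on $[0,T]$, conditioned on $\xi(0)$, equals
\begin{equation}
\int_0^T\Big\langle\sum_M\Big(\lambda_M^+\ln\frac{\lambda_M^+}{\lambda_M^-}-\lambda_M^++\lambda_M^-\Big)\Big\rangle\,dt ,
\end{equation}
where the sum runs over the jumps out of $\xi(t)$. This information is at most $\ln\Omega_y$, and each term of the sum is nonnegative. Since $\lambda_M^-$ is the conditional average of $\lambda_M^+$ given $\xi$ on $[0,t]$, the terms for jumps of $x$ have the total average $F^+(t)-F^-(t)$. It follows that
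\begin{equation}
\frac1T\int_0^TF^+(t)\,dt\le F[\xi]+\frac{\ln\Omega_y}{T}.
\end{equation}
Combining this with (\ref{track}) and (\ref{jensen}), and then letting $T\to\infty$, proves (\ref{goal}).

\section{Raising the heat}
\label{appC}

Given a system, we build an equivalent one in three steps. We reverse the stationary process in time. We then attach a pointer $\rho\in\{1,\ldots,\Omega_x\}$ that does not act back on $z$. It jumps to a value $\rho'\ne\rho$ with rate $\eta\ge1$ if $\rho'=x$, and with rate $1$ otherwise. Finally, we reverse this intermediate process in time and regard $(y,\rho)$ as the new demon.

The result is bipartite and irreducible, satisfies (\ref{rev}), and contains the original process $z$ as a marginal. It has finite entropy production if the original system has. Its heat $\sigma_x'=2F[z']-L_x$ is continuous in $\eta$. For $\eta=1$ the pointer is independent of $z$, so that $\sigma_x'=\sigma_x$. It remains to show that $F[z']\to\infty$ for $\eta\to\infty$.

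Let $\epsilon$ be the stationary probability of $\rho\ne x$. In the intermediate process, the flux out of this set of states is at least $\eta\epsilon$, while the flux into it is bounded independently of $\eta$. Hence $\epsilon\to0$.

Choose a link with $\mu_0^{\alpha\beta}>0$. Let $J$ be the flux, in the final system, of the jumps $\alpha\to\beta$ that occur at $\rho=\beta$. It equals the flux of the jumps $\beta\to\alpha$ at $\rho=\beta$ in the intermediate process. There the total flux of jumps $\beta\to\alpha$ is $\mu_0^{\alpha\beta}$ and the $x$ rates do not depend on $\eta$, so that $J=\mu_0^{\alpha\beta}-\mathrm O(\epsilon)$. In the final system, the jumps counted by $J$ start from states of total probability at most $\epsilon$. We apply the log sum inequality to their terms in (\ref{F}) and use $w\ln w\ge-1/e$ for all other terms. This gives
\begin{equation}
F[z']\ge J\ln\frac J\epsilon-\frac{\Omega_x}{e}\longrightarrow\infty .
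\end{equation}
By continuity, $\sigma_x'$ takes every value in $[\sigma_x,\infty)$.

\end{document}
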